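# The Parallel Complexity of Learning Sign-Constrained Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sign constraints bring domain knowledge into a linear learning machine at almost no cost per iteration. Tight lower bounds on the number of iterations are known only for algorithms that see the data through an oracle. In this paper, we determine the parallel time of sign-constrained learning for arbitrary algorithms. We prove that training a sign-constrained support vector machine to accuracy $\epsilon$ is equivalent to evaluating Boolean circuits of depth $\sqrt{L/(\lambda\epsilon)}$. Here $\lambda$ is the regularization constant and $L$ is the largest eigenvalue of the second-moment matrix of the data. The equivalence loses polylogarithmic factors in depth and is quasi-polynomial in size. Consequently, no algorithm improves on the exponent of the accelerated projected gradient method, unless every problem in $\mathsf P$ can be solved in parallel time and space $O(N^\eta)$ for every $\eta>0$. The same conclusion holds for the rate $\sqrt\kappa\log(1/\epsilon)$ in non-negative quadratic programming with condition number $\kappa$, and for the rate $1/\epsilon$ in covering linear programming. The main tool is an interactive proof whose acceptance probabilities are square-summable over all false claims.

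## 1 Introduction

Users of the support vector machine (SVM) often know in advance whether a feature should raise or lower the score. Tajima et al. [23] imposed this knowledge as sign constraints on the weights and gave two training algorithms. For $n$ examples in $\mathbb R^d$ of norm at most $R$, their Frank-Wolfe algorithm takes $O(R^2/(\lambda\epsilon))$ iterations of cost $O(nd)$. An iteration is essentially two matrix-vector products, so it parallelizes well. The iterations themselves run one after another. Their number matters, because weak regularization tended to predict better in the experiments of [23].

Acceleration reduces this number to about $\sqrt{L/(\lambda\epsilon)}$, where $L\le R^2$ is the largest eigenvalue of $\frac1n\sum_i x_ix_i^\top$. Such rates are usually called optimal, on the strength of oracle lower bounds [19, 21]. A training algorithm, however, can read its data, and this can make an exponential difference. Ridge regression with condition number $\kappa$ requires about $\sqrt\kappa$ gradient evaluations, yet matrix inversion solves it in polylogarithmic parallel time [5]. One may hope that Newton steps, preconditioning or some other use of the matrix gives a similar gain under sign constraints.

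In this paper, we show that any polynomial gain would speed up all of computation. Each problem below simulates arbitrary circuits whose depth equals its accelerated iteration bound, up to polylogarithmic factors.

| Problem | Depth simulated | Theorem |
|---|---|---|
| Sign-constrained SVM | $\sqrt{L/(\lambda\epsilon)}$ | 6.2 |
| Non-negative least squares | $\sqrt\kappa$ | 6.2 |
| Non-negative quadratic program | $\sqrt\kappa\,\log(1/\epsilon)$ | 7.1 |
| Covering linear program | $1/\epsilon$ | 7.3 |

These exponents are therefore optimal if a single problem in $\mathsf P$ requires parallel time $N^{\Omega(1)}$ on inputs of length $N$, even with quasi-polynomially many processors. Some assumption is unavoidable, since we also prove the converse: a general speedup of circuits would speed up SVM training.

The difficulty is to keep the instance well conditioned. The usual linear encoding of a logic gate may double the error in its inputs, so the condition number grows exponentially with the depth. We encode instead an interactive proof of the circuit's output. The proof is designed so that the resulting matrix and both of its certificates have nearly minimal Euclidean norms.

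Section 2 reviews earlier work, and Section 3 defines the problems and the model. Section 4 gives the upper bound. Section 5 builds the interactive proof, from which Section 6 derives the main theorem. Section 7 treats three further problems, and Section 8 concludes. Deferred proofs are in Section 9.

## 2 Related Work

Sign-constrained risk minimization was studied by Kato et al. [14] and Tajima et al. [23]. Their results are upper bounds.

Lower bounds in convex optimization go back to Nemirovski and Yudin [19]. They have been extended to parallel queries [18], to bilinear problems [21], and to randomized matrix-vector queries for linear systems [6] and margin maximization [26]. All of them hide the input behind an oracle. Long and Servedio [15] asked whether large-margin halfspaces can be learned in parallel time polylogarithmic in the inverse margin, and proved a lower bound for boosting. See [13] for recent parallel algorithms. For packing and covering programs, the line of work begun by Luby and Nisan [16] recently reached $\tilde O(1/\epsilon)$ iterations. This result is due to Diakonikolas and Kornowski [7], who also give a nearly matching oracle lower bound.

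Exact linear programming is $\mathsf P$-complete [8], even with non-negative coefficients [24]. Kalai, Raz and Regev [12] used no-signaling proofs to obtain strong inapproximability of linear programs in small space. These results do not identify a convergence rate.

Several of our ingredients are borrowed. We use the sum-check protocol [17], applied layer by layer as in Fortnow and Lund [9] and Goldwasser, Kalai and Rothblum [10]. The description of a public-coin game by a linear program is classical [4]. Qualitative hardness of well-conditioned programs can be extracted from these works. The observation that a small speedup can be iterated was used by Harrow, Hassidim and Lloyd [11] for quantum linear-system solvers. The new ingredients are the queue protocol of Section 5 and its square-sum bound, which are what yield the exponent $1/2$.

## 3 Sign-Constrained SVM and Parallel Time

Given examples $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ and a set $\mathcal I\subseteq[d]$, the *sign-constrained SVM* problem is to minimize
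$$P(w):=\frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n\max(0,1-y_i\langle x_i,w\rangle)\tag{1}$$
subject to $w_j\ge0$ for $j\in\mathcal I$. A feasible point is *$\epsilon$-accurate* if its value is within $\epsilon$ of the minimum. The parameter of this problem is $\kappa:=L/(\lambda\epsilon)$.

Given $A$ and $b$ with operator norm $\|A\|\le1$ and $\|b\|\le1$, the *non-negative least squares* (NNLS) problem is to find an $\epsilon$-accurate minimizer of
$$F(w):=\frac12\|Aw-b\|^2+\frac\lambda2\|w\|^2,\qquad w\ge0.\tag{2}$$
Its parameter is $\kappa:=1/\lambda$, so that the condition number is at most $1+\kappa$. In both problems the data are rational, and $1/\lambda$ and $1/\epsilon$ are integers written in unary.

A *layered circuit* of width $W$ and depth $D$ has layers $0,\dots,D$ of $W$ bits each. Layer $0$ is the input. Every other bit is the AND, OR or NAND of two bits of the preceding layer, possibly the same bit twice. One bit of layer $D$ is the output. *Circuit evaluation* asks for the output, given the wiring and the input. Its parameter is $\kappa:=D$. We write $S:=WD$ and assume $S\ge16$.

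**Model of Computation:** A problem *has exponent $\theta$* if the following holds. For every input format of length $N$ and every integer $K\ge2$, a Boolean circuit of fan-in two with
$$\text{size }2^{\operatorname{polylog}(NK)}\quad\text{and}\quad\text{depth }K^\theta\operatorname{polylog}(NK)$$
solves all instances with $\kappa\le K$. The circuits must be *uniform*, that is, printable in polylogarithmic space. They may use the data in any way. In particular, (2) without its sign constraints has exponent $0$ [5].

We use two standard facts [3]. A function computable in space $s\ge\log N$ has uniform circuits of size $2^{O(s)}$ and depth $O(s^2)$. A uniform circuit of depth $\Delta$ can be evaluated in space $O(\Delta)+\operatorname{polylog}N$.

**Hypothesis H:** For some $\eta>0$, some language in $\mathsf P$ has no uniform circuits of quasi-polynomial size and depth $O(N^\eta)$.

If H fails, then $\mathsf P\subseteq\mathsf{SPACE}(N^\eta)$ for every $\eta>0$. This would go far beyond Williams' simulation of time $T$ in space $O(\sqrt{T\log T})$ [25].

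## 4 Accelerated Projected Gradient Algorithm

The upper bound is a standard combination of smoothing [20] and acceleration. Let $\Pi$ be the projection onto the sign constraints. Let $f$ be $\lambda$-strongly convex with a $\lambda\sigma^2$-Lipschitz gradient, and let $w_\star$ be its constrained minimizer. From $w_0=v_0=0$, iterate
$$w_{\tau+1}:=\Pi\Big(v_\tau-\frac{\nabla f(v_\tau)}{\lambda\sigma^2}\Big),\qquad v_{\tau+1}:=w_{\tau+1}+\frac{\sigma-1}{\sigma+1}(w_{\tau+1}-w_\tau).$$
By [2, Theorem 10.42],
$$f(w_\tau)-f(w_\star)\le(1-1/\sigma)^\tau\Big(f(0)-f(w_\star)+\frac\lambda2\|w_\star\|^2\Big).\tag{3}$$

For NNLS, take $f=F$. For the SVM, replace $\max(0,1-z)$ in (1) by $\max_{\alpha\in[0,1]}\{\alpha(1-z)-\epsilon\alpha^2/2\}$. This lowers $P$ by at most $\epsilon/2$ and makes its gradient $(\lambda+L/\epsilon)$-Lipschitz. In both cases $\sigma=\lceil\sqrt{1+K}\rceil$ is admissible, and the last factor in (3) is at most one. Thus $\lceil\sigma\ln(2/\epsilon)\rceil$ iterations suffice.

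The update is piecewise affine with fixed rational coefficients. Over a common denominator, bit lengths therefore grow linearly with $\tau$, and each iteration can be performed exactly in polylogarithmic depth. This proves the following.

**Theorem 4.1.** *Sign-constrained SVM and NNLS have exponent $1/2$.*

## 5 Verification Game

We now describe a game in which a prover tries to convince a verifier that a layered circuit outputs $1$. The ordinary sum-check protocol needs a field with more than $D$ elements to survive $D$ layers. The number of moves per state is then polynomial in $D$, and so is the norm of the matrix built in Section 6. This would lose the exponent. Our verifier uses a field of polylogarithmic size and keeps a queue of claims, of which only one is replaced at a time.

### 5.1 Arithmetization

Fix integers $h\ge2$ and $t\ge1$, and a prime $q>3h$. Let $\mathbb F:=\mathbb F_q$, $H:=\{0,\dots,h-1\}\subset\mathbb F$ and $m:=\max(1,\lceil\log_hW\rceil)$. Pad every layer to $h^m$ gates, indexed by $H^m$. A function $u:H^m\to\mathbb F$ extends uniquely to a polynomial
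$$\tilde u(z)=\sum_{g\in H^m}\chi_g(z)u(g)$$
of degree less than $h$ in each variable, where the $\chi_g$ are the Lagrange basis polynomials.

For $0\le\ell<D$, let $u_\ell(g)\in\{0,1,2\}$ be the sum of the two bits read by gate $g$ of layer $\ell+1$. Let $u_D$ be the constant function equal to the circuit's output, so that $\tilde u_D$ is the same constant. The value of a gate is a quadratic polynomial in the sum it reads. Hence, for $1\le\ell\le D$,
$$u_\ell(g)=\sum_{x\in H^m}\sum_{p=0}^2M_{\ell,p}(g,x)\,u_{\ell-1}(x)^p,\tag{4}$$
where the coefficients $M_{\ell,p}$ are read off the wiring. The function $u_0$ is read off the input.

### 5.2 Rules

A *state* consists of a *question* and an *answer*,
$$r=(z_1,\dots,z_t,\zeta,\beta)\in\mathcal Q:=(\mathbb F^m)^{t+1}\times\mathbb F,\qquad a=(a_1,\dots,a_t)\in\mathbb F^t.$$
We put $Q:=|\mathcal Q|$. The game starts with a uniformly random question and the answer $\mathbf 1=(1,\dots,1)$. It has phases $\ell=D,\dots,1$, each of $t$ rounds.

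Suppose that $s$ rounds of phase $\ell$ have been played. Put $\ell_j:=\ell$ for $j\le t-s$, and $\ell_j:=\ell-1$ otherwise. The *true value* of register $a_j$ is $\tilde u_{\ell_j}(z_j)$. By (4) and the definition of the extension,
$$\sum_{j=1}^t\beta^{j-1}\tilde u_{\ell_j}(z_j)=\sum_{x\in H^m}G(x),\qquad G:=\sum_{p=0}^2\tilde c_p\,\tilde u_{\ell-1}^{\,p},\tag{5}$$
where
$$c_p(x):=\sum_{j\le t-s}\beta^{j-1}\sum_g\chi_g(z_j)M_{\ell,p}(g,x)+\mathbb 1[p=1]\sum_{j>t-s}\beta^{j-1}\chi_x(z_j).$$
The $c_p$ depend only on the wiring and the question. The polynomial $G$ has degree less than $3h$ in each variable. The next round has $m+2$ steps.

**Mixing Step:** The prover has a single dummy move. The verifier resamples $\beta$ uniformly and replaces $a_1$ by $\sum_j\beta^{j-1}a_j$.

**Summation Steps $i=1,\dots,m$:** A legal move is a univariate polynomial $\mu$ of degree less than $3h$ with $\sum_{\xi\in H}\mu(\xi)=a_1$. The verifier then resamples $\zeta_i$ uniformly and replaces $a_1$ by $\mu(\zeta_i)$.

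**Shift Step:** A legal move is an element $\mu\in\mathbb F$ with $\sum_p\tilde c_p(\zeta)\mu^p=a_1$. The answer becomes $(a_2,\dots,a_t,\mu)$, and $(z_1,\dots,z_t,\zeta)$ becomes $(z_2,\dots,z_t,\zeta,z_1)$.

After the mixing step and $i\ge0$ summation steps, the true value of $a_1$ is defined as
$$\sum_{x_{i+1},\dots,x_m\in H}G(\zeta_1,\dots,\zeta_i,x_{i+1},\dots,x_m).\tag{6}$$
A state is *true* if all its registers hold their true values. At any time, each question has exactly one true answer. The prover loses if no legal move exists, and wins if the final state is true. The verifier can check the latter, because the final registers refer to $\tilde u_0$.

### 5.3 Soundness Analysis

Number all steps of the game $1,\dots,k$, where $k:=Dt(m+2)$. In step $i$, let $\pi_i(r,r')$ be the probability that question $r$ becomes $r'$, and let $T_i(r,a,\mu,r')$ be the new answer.

**Lemma 1.** *The game has the following properties.*

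*(a) Each $\pi_i$ is doubly stochastic. A state has at most $q^{3h}$ legal moves. For fixed $(r,r',a')$, at most $q^{3h}$ pairs $(a,\mu)$ with $\mu$ legal satisfy $T_i(r,a,\mu,r')=a'$.*

*(b) Every true state has a legal move, called honest, that always leads to a true state.*

*(c) If some register is false before a mixing step, then $a_1$ is true after it with probability at most $(t-1)/q$. If $a_1$ is false before a summation step, then it is true after it with probability at most $3h/q$. If $a_1$ is false before a shift step, then the new $a_t$ is false.*

The proof is in Subsection 9.1. Let $V_i(r,a)$ be the prover's maximal winning probability from state $(r,a)$ after step $i$. Thus $V_k$ is the indicator of the true states, and every legal move satisfies
$$V_{i-1}(r,a)\ge\sum_{r'}\pi_i(r,r')\,V_i(r',T_i(r,a,\mu,r')).\tag{7}$$
The next lemma is the key estimate. Although a question has $q^t$ answers, the squares of their values sum to $O(q)$.

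**Lemma 2.** *Let $t:=1+\lceil\log_hD\rceil$ and $\nu:=t+3mh$, and let $q$ be a prime in $[\nu^4,2\nu^4]$. Then, for all $i$ and $r$,*
$$\sum_{a\in\mathbb F^t}V_i(r,a)^2\le6q.$$
*If the circuit outputs $0$, then $V_0(r,\mathbf 1)\le1/2$ for all $r$.*

The proof is in Subsection 9.2.

## 6 Lower Bound

### 6.1 From the Game to Least Squares

Take the parameters of Lemma 2. For each step $i$, introduce a vector $w_i$ with one entry $w_i(r,a,\mu)\ge0$ for each state and legal move. The entry represents the flow through that move. Define outflow and inflow by
$$(O_iw_i)(r,a):=\sum_\mu w_i(r,a,\mu),$$
$$(I_iw_i)(r',a'):=\sum_{r,a,\mu}\pi_i(r,r')\,\mathbb 1[T_i(r,a,\mu,r')=a']\,w_i(r,a,\mu).$$
Let $B$ be the matrix given by
$$(Bw)_i:=I_iw_i-O_{i+1}w_{i+1},\qquad 0\le i\le k,$$
where the terms with $w_0$ and $w_{k+1}$ are omitted. We add a zero column for each illegal move, so that the dimensions of $B$ depend only on $W$, $D$ and $h$.

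Define a vector $c$ with blocks $c_0,\dots,c_k$. The block $c_0$ is minus the indicator of the states $(r,\mathbf 1)$. The block $c_k$ is the indicator $e$ of the true final states. All other blocks vanish. The system $Bw=c$ then says that a flow carries all starting states to winning states.

**Norm of the Matrix:** By Lemma 1(a), the non-negative matrices $O_i$ and $I_i$ have column sums at most $1$ and row sums at most $q^{3h}$. Their operator norms are therefore at most $q^{3h/2}$, and $\|B\|\le2q^{3h/2}$.

**The Circuit Outputs 1:** The starting states are true. Let $w_i$ be the indicator of the honest moves at true states. Then $O_iw_i$ is the indicator of the true states before step $i$. Since $\pi_i$ is doubly stochastic, $I_iw_i$ is the indicator of the true states after it. Hence
$$Bw=c,\qquad\|w\|^2=kQ.\tag{8}$$

**The Circuit Outputs 0:** Let $V:=(V_0,\dots,V_k)$. Inequality (7) says that $B^\top V\le0$. By Lemma 2, every $w\ge0$ satisfies
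$$\langle V,c-Bw\rangle\ge\langle V,c\rangle=Q-\sum_rV_0(r,\mathbf 1)\ge Q/2.$$
Lemma 2 also gives $\|V\|^2\le6q(k+1)Q\le12qkQ$. By the Cauchy-Schwarz inequality,
$$\|Bw-c\|\ge\sqrt{Q/(48qk)}.\tag{9}$$

Put $\sigma_1:=2\lceil q^{3h/2}\rceil$ and $\sigma_2:=\lceil\sqrt{kQ}\rceil$, and define
$$A:=B/\sigma_1,\qquad b:=c/(\sigma_1\sigma_2),\qquad\gamma:=1/(56kq^{2h}).$$

**Theorem 6.1.** *We have $\|A\|\le1$ and $\|b\|\le1$, and the following hold.*

- *If the circuit outputs $1$, some $w\ge0$ with $\|w\|\le1$ satisfies $Aw=b$.*
- *If the circuit outputs $0$, every $w\ge0$ satisfies $\|Aw-b\|\ge\gamma$.*

*The instance can be printed in space logarithmic in its length. For $h=2$, its length is $2^{\operatorname{polylog}S}$ and $1/\gamma\le D\operatorname{polylog}S$. For $h=\lceil\sqrt{\log S}\rceil$ and $W\le\operatorname{polylog}S$, both its length and $1/\gamma$ are polynomial in $S$.*

The remaining calculations are in Subsection 9.3. With $\lambda=\epsilon=\gamma^2/4$, the minimum of (2) is at most $\gamma^2/8$ in the first case and at least $\gamma^2/2$ in the second. The value of any $\epsilon$-accurate point therefore reveals the circuit's output.

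### 6.2 From Least Squares to the Hinge Loss

Suppose that $A$ has $p$ rows. Let $\mathcal G\subseteq\{\pm1\}^p$ be a four-wise independent multiset closed under negation. Such a multiset of size $\operatorname{poly}(p)$ can be printed in logarithmic space [1]. For each $g\in\mathcal G$, create two examples,
$$x=(A^\top g,\;1-\langle g,b\rangle),\quad y=+1,\qquad\text{and}\qquad x=(0,\;1/2),\quad y=-1.$$
Write the weight vector as $(w,s)$, and constrain all its entries to be non-negative.

**Lemma 3.** *These examples have $L\le2$. If the circuit outputs $1$, then $\min P\le3/4+\lambda$. If it outputs $0$, then $\min P\ge3/4+\gamma/12$.*

The proof is in Subsection 9.4. With $\lambda=\epsilon=\gamma/48$, the value of any $\epsilon$-accurate point again reveals the output, and $L/(\lambda\epsilon)=O(1/\gamma^2)$.

### 6.3 Complexity Analysis

We can now prove the main result.

**Theorem 6.2.** *The following statements are equivalent.*

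*(a) Sign-constrained SVM has an exponent less than $1/2$.*

*(b) NNLS has an exponent less than $1/2$.*

*(c) Circuit evaluation has an exponent less than $1$.*

*If they hold, then all three problems have every positive exponent, and Hypothesis H fails. Under H, the optimal exponent of sign-constrained SVM and of NNLS is therefore exactly $1/2$.*

*Proof.* Suppose that (a) or (b) holds with exponent $\theta<1/2$. Given a circuit, build the corresponding instance above with $h=2$. This takes polylogarithmic space, and hence polylogarithmic depth and quasi-polynomial size. The instance has $\kappa=O(1/\gamma^2)\le D^2\operatorname{polylog}S$. Solve it and evaluate the objective at the solution. This determines the circuit's output in depth $D^{2\theta}\operatorname{polylog}S$, which proves (c).

Now suppose that (c) holds with exponent $\theta<1$. Consider any uniform circuit of quasi-polynomial size and depth at most $\Delta$. It can be made layered with depth $\Delta$ as follows. Every layer holds a copy of every gate, which reads the copies of its arguments in the preceding layer. Inputs are copied forward, and the other gates start at $0$. For each output bit, apply the evaluator from (c) with this wiring built in. The result is an equivalent uniform circuit of quasi-polynomial size, whose depth is $\Delta^\theta$ times a polylogarithmic factor.

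Repeating this a constant number $j$ of times gives depth $\Delta^{\theta^j}$ times a polylogarithmic factor. Applied to the evaluator itself and to the circuits of Theorem 4.1, this yields every positive exponent. Applied to the polynomial-size circuits of a language in $\mathsf P$, it yields depth $O(N^\eta)$ for every $\eta>0$. $\square$

The same proof works if uniformity is dropped from both the model and H. That version also covers randomized algorithms, because a majority vote with fixed random bits makes the resulting evaluator deterministic.

## 7 Applications

### 7.1 Linear Convergence

Theorem 6.2 absorbs the factor $\log(1/\epsilon)$ into the polylogarithmic terms. That factor is also necessary, and it multiplies $\sqrt\kappa$ just as in (3). In this subsection $\epsilon$ is written in binary.

**Theorem 7.1.** *Let $D=D_1D_2$. From a layered circuit of depth $D$, one can print in polylogarithmic space a convex quadratic function on a non-negative orthant with the following properties. Its condition number is at most $D_1^2\operatorname{polylog}S$, and the origin is $1$-accurate. For some $\epsilon$ with $\log(1/\epsilon)\le D_2\operatorname{polylog}S$, one coordinate of any $\epsilon$-accurate point reveals the circuit's output.*

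The proof is in Subsection 9.5. These instances have $\sqrt\kappa\log(1/\epsilon)\le D\operatorname{polylog}S$ for every factorization of $D$. A polynomial improvement of the accelerated bound on them would give statement (c) of Theorem 6.2.

### 7.2 Bounded Feature Vectors

The hard instances of Theorem 6.2 have $R^2$ much larger than $L$. For the parameter $R^2/(\lambda\epsilon)$ of [23], we obtain a polynomial-size reduction from narrow circuits. Recall that $\mathsf{SC}$ is the class of languages decidable simultaneously in polynomial time and polylogarithmic space.

**Theorem 7.2.** *Every language in $\mathsf{SC}$ reduces in logarithmic space to approximating the minimum of (1) within $\epsilon$, with $R^2/(\lambda\epsilon)$ polynomial in the input length. This holds both with and without sign constraints.*

The proof is in Subsection 9.6. Suppose that SVMs could be trained by polynomial-size circuits of depth $(R^2/(\lambda\epsilon))^\theta\operatorname{polylog}N$ for every $\theta>0$. Then every language in $\mathsf{SC}$ would have polynomial-size circuits of depth $O(N^\eta)$ for every $\eta>0$. This would include $N$ successive squarings modulo an integer of polylogarithmic length, the computation underlying time-lock puzzles [22].

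### 7.3 Covering Linear Programs

A covering program minimizes $\langle\mathbf 1,x\rangle$ over $x\ge0$ subject to $Cx\ge\mathbf 1$, where $C$ is non-negative. The task is to approximate the optimal value within a factor $1+\epsilon$, and the parameter is $\kappa:=1/\epsilon$. By duality, this is also the value of a packing program.

**Theorem 7.3.** *Under H, covering programs have no exponent less than $1$. Moreover, if logspace-uniform circuits of polynomial size attain an exponent less than $1$, then the $\mathsf{NC}$ hierarchy collapses.*

The proof is in Subsection 9.7. The $\tilde O(1/\epsilon)$ iteration bound of [7] thus has the optimal exponent among all parallel algorithms, and not only among oracle algorithms.

## 8 Conclusion

We showed that the accelerated iteration bound for sign-constrained learning measures its parallel complexity. A faster algorithm for the SVM or for NNLS exists exactly when all circuits can be made polynomially shallower. For least squares, the sign constraints alone cause this, since the unconstrained problem has polylogarithmic depth.

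Two questions remain. Our tight instances have dimension quasi-polynomial in $\kappa$, so they do not exclude algorithms whose depth is a small power of the dimension. Also, Theorem 7.2 gives evidence of a polynomial dependence on $R^2/(\lambda\epsilon)$ but does not determine the exponent for that parameter.

## 9 Derivations and Proofs

### 9.1 Proof for Lemma 1

(a) Each step either resamples one coordinate of the question or permutes its coordinates. Both transitions are doubly stochastic. Each step has at most $q^{3h}$ possible moves.

It remains to see that $(r,r',a',\mu)$ determines $a$. The registers $a_2,\dots,a_t$ appear in $a'$. In a mixing step, $a_1$ is recovered by subtraction. In the other steps, the legality condition expresses $a_1$ in terms of $\mu$ and $r$.

(b) The mixing step preserves truth by (5). In the $i$-th summation step, the honest move is
$$\mu_\star(\xi):=\sum_{x_{i+1},\dots,x_m\in H}G(\zeta_1,\dots,\zeta_{i-1},\xi,x_{i+1},\dots,x_m).$$
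By (6), it is legal and leads to the true value. Before the shift step, the true value of $a_1$ is $G(\zeta)$. The honest move $\tilde u_{\ell-1}(\zeta)$ is therefore legal, and it is the true value of the new $a_t$.

(c) After mixing, the error in $a_1$ is a nonzero polynomial of degree at most $t-1$, evaluated at the fresh $\beta$. In a summation step with false $a_1$, a legal $\mu$ differs from $\mu_\star$, because their sums over $H$ differ. The two polynomials agree at fewer than $3h$ points. In a shift step, the true value $\tilde u_{\ell-1}(\zeta)$ is legal only if $a_1=G(\zeta)$. $\square$

### 9.2 Proof for Lemma 2

Put $\rho:=\nu/q$. Suppose that some register is false at the start of a round. By Lemma 1(c) and a union bound, the round appends a true register with probability at most $\rho$, whatever the prover does.

Consider a state between rounds, with $\tau$ rounds remaining. Let $j$ be the largest index of a false register, with $j=0$ if there is none. We claim that the value of this state satisfies
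$$V\le\rho^j+\tau\rho^t.\tag{10}$$
This is clear if $\tau=0$ or $j=0$. Otherwise, the next round changes the index to $j-1$ if it appends a true register, and to $t$ if it appends a false one. By induction on $\tau$,
$$V\le\rho\cdot\rho^{j-1}+\rho^t+(\tau-1)\rho^t,$$
which is (10).

Let $\delta:=Dt\rho^t$, which bounds the last term of (10). The choice of parameters gives $q\rho^2\le\nu^{-2}\le1/2$ and $Dt\le h^{t-1}\nu\le\nu^t$. Therefore
$$q^t\delta^2=(Dt)^2(q\rho^2)^t\le1.\tag{11}$$
If the circuit outputs $0$, all initial registers are false. Then (10) and (11) give $V_0(r,\mathbf 1)\le2\delta\le2q^{-1/2}\le1/2$.

Now fix any time $i<k$ and any question $r$. For an answer $a$, let $j(a)$ be the largest index of a false register among $2,\dots,t$, with $j(a)=1$ if there is none. These registers are unchanged until the end of the current round, when they become registers $1,\dots,t-1$. Hence (10) gives
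$$V_i(r,a)\le\rho^{j(a)-1}+\delta.$$
At most $q^j$ answers have $j(a)=j$, because all registers beyond the $j$-th are then true. Consequently,
$$\sum_aV_i(r,a)^2\le2\sum_{j=1}^tq^j\rho^{2(j-1)}+2q^t\delta^2\le2q\sum_{j\ge0}2^{-j}+2\le6q.$$
For $i=k$, the sum equals one. $\square$

### 9.3 Proof for Theorem 6.1

We have $\|B\|\le\sigma_1$ and $\|c\|=\sqrt{2Q}\le\sigma_1\sigma_2$. If the circuit outputs $1$, divide the vector in (8) by $\sigma_2$. If it outputs $0$, combine (9) with $\sigma_1\sigma_2\le8q^{3h/2}\sqrt{kQ}$ to obtain
$$\|Aw-b\|\ge\frac1{8\sqrt{48}\,k\,q^{(3h+1)/2}}\ge\gamma.$$

The matrix has at most $(k+1)Qq^{t+3h}$ rows and columns. The logarithm of the instance length is thus
$$O(\log D+(mt+h)\log q).\tag{12}$$
To compute an entry, it suffices to store its indices and to evaluate $\tilde c_p(\zeta)$ or $\tilde u_0(z_j)$ by nested sums over $H^m$. This takes space logarithmic in the instance length. No gate of the circuit has to be evaluated.

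For $h=2$, we have $m,t=O(\log S)$ and $q=O(\log^4S)$. So (12) is polylogarithmic, and $1/\gamma=56Dt(m+2)q^4\le D\operatorname{polylog}S$.

For $h=\lceil\sqrt{\log S}\rceil$, we have $\log q=O(\log h)$. Both $t\log q$ and $h\log q$ are then $O(\log S)$. If $W\le\operatorname{polylog}S$, then $m=O(1)$, so (12) and $\log(1/\gamma)$ are $O(\log S)$. $\square$

### 9.4 Proof for Lemma 3

For uniform $g\in\mathcal G$, let $Y:=\langle g,Aw-sb\rangle$. This variable is symmetric. Four-wise independence gives $\mathbb EY^2=\|Aw-sb\|^2$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. By Hölder's inequality,
$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac{\|Aw-sb\|}{\sqrt3}.$$

The positive examples have score $s+Y$, and the negative examples have score $s/2$. For a unit vector $(w,s)$, the mean squared score is
$$\tfrac12(s^2+\|Aw-sb\|^2)+\tfrac18s^2\le\tfrac32+\tfrac18.$$
Hence $L\le2$.

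Let $\Psi:=\mathbb E|1-s-Y|$. Since $\max(0,z)=(z+|z|)/2$, the mean hinge loss for $s\ge0$ equals
$$\frac12\cdot\frac{1-s+\Psi}2+\frac12\Big(1+\frac s2\Big)=\frac34+\frac\Psi4.\tag{13}$$
Jensen's inequality gives $\Psi\ge|1-s|$, and symmetry gives $\Psi\ge\mathbb E|Y|$. Therefore, for all real $w$ and $s$,
$$\|Aw-b\|\le\|Aw-sb\|+|1-s|\le3\Psi.\tag{14}$$

If the circuit outputs $0$, then $\Psi\ge\gamma/3$ at every feasible point. If it outputs $1$, take $s=1$ and the vector $w$ of Theorem 6.1. Then $\Psi=0$, and the regularizer is at most $\lambda$. $\square$

### 9.5 Proof for Theorem 7.1

Cut the circuit into $D_2$ segments of depth $D_1$. Apply Theorem 6.1 with $h=2$ to each of the $W$ output bits of each segment, and put $\lambda:=\gamma^2/4$. Then $1/\lambda\le D_1^2\operatorname{polylog}S$. The matrix $A$ and the norm $\|b\|$ do not depend on the segment's input. The vector $b$ depends on it only through the Boolean vector $e$, and is affine in $e$.

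A *stage* is a map $u\mapsto\Phi(Mu+f)$, where
$$\Phi(v):=\operatorname*{argmin}_{w\ge0}\Big\{\frac12\langle w,Cw\rangle-\langle v,w\rangle\Big\},\qquad\lambda I\preceq C\preceq2I.$$
The map $\Phi$ is positively homogeneous and $(1/\lambda)$-Lipschitz. For $C=I$, it is the entrywise positive part $(\cdot)_+$. Stages can be run side by side, and they can copy non-negative values.

**Computing a Segment by Stages:** Each output bit of a segment is computed as follows.

1. Compute $e$ by a Boolean circuit of polylogarithmic depth, using $(a+a'-1)_+$ for AND and $(1-a)_+$ for NOT.
2. Take $C=A^\top A+\lambda I$ and $v=A^\top b$. This gives the minimizer $w_\star$ of (2), with $\|w_\star\|\le1/\lambda$.
3. Compute all products $e_jw_{\star,j'}=(w_{\star,j'}-(1-e_j)/\lambda)_+$. Since $\langle w_\star,\nabla F(w_\star)\rangle=0$, we have $2F(w_\star)=\|b\|^2-\langle b,Aw_\star\rangle$. So $\xi:=8F(w_\star)/\gamma^2$ is affine in these products and $w_\star$.
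4. Output $(3-\xi)_+-(2-\xi)_+$. This is the required bit, because $\xi\le1$ if the bit is $1$ and $\xi\ge4$ if it is $0$.

A segment takes $J\le\operatorname{polylog}S$ stages. Choose a power of two $Z$ with $\max(2,W)\le Z\le2^{\operatorname{polylog}S}$ such that every stage has $\|M\|,\|f\|\le\lambda Z$. Every stage is then $Z$-Lipschitz. Step 4 tolerates an error of $1$ in $\xi$. Hence a segment returns the exact Boolean output on every input within distance $Z^{-J}$ of a Boolean vector.

**Joining the Stages:** Number all stages $1,\dots,p$, where $p=JD_2$. Let $\omega:=(4Z)^{-2J-2}$, and let $\hat w_0$ be the circuit's input. The quadratic function is
$$\sum_{i=1}^p\Big(\frac12\langle\hat w_i,C_i\hat w_i\rangle-\langle\omega M_i\hat w_{i-1}+\omega^if_i,\hat w_i\rangle\Big),\qquad\hat w_1,\dots,\hat w_p\ge0.$$
The off-diagonal blocks of its Hessian together have norm at most $2\omega\lambda Z\le\lambda/2$. The spectrum therefore lies in $[\lambda/2,3]$. The gradient at the origin has norm at most $\omega\lambda Z(\sqrt W+2)\le\lambda$, so the origin is $1$-accurate.

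Write the minimizer as $\hat w_i=\omega^iw_i$. Optimality in block $i$ and homogeneity give
$$w_i=\Phi_i\big(M_iw_{i-1}+f_i+\omega^2M_{i+1}^\top w_{i+1}\big),\tag{15}$$
where the last term is absent for $i=p$. With $n_i:=1+\|w_i\|$, this implies $n_i\le2Zn_{i-1}+\omega^2Zn_{i+1}$. Downward induction from $i=p$ gives $n_i\le4Zn_{i-1}$.

Suppose that a segment starts within $Z^{-J}$ of the correct Boolean vector. Then $n_{i+1}\le(4Z)^{J+2}$ for every stage $i$ of that segment. The last term of (15) therefore changes the segment's output by at most
$$JZ^J\omega^2(4Z)^{J+2}\le\omega^2(4Z)^{2J+2}=\omega\le Z^{-J}.$$
By induction over the segments, $w_p$ is within $Z^{-J}\le1/4$ of the circuit's last layer.

Finally, take $\epsilon:=\lambda\omega^{2p}/256$. By strong convexity, an $\epsilon$-accurate point is within $\omega^p/8$ of the minimizer. Dividing its last block by $\omega^p$ and rounding gives the last layer. Moreover, $\log(1/\epsilon)\le D_2\operatorname{polylog}S$. $\square$

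### 9.6 Proof for Theorem 7.2

A computation in $\mathsf{SC}$ on a given input is simulated by a layered circuit of polynomial depth and polylogarithmic width. The layers hold the machine's configuration. To read an input bit, the circuit compares the head position with each position in turn, the input being built into the wiring. This circuit can be printed in logarithmic space.

Apply Theorem 6.1 with $h=\lceil\sqrt{\log S}\rceil$, and then Lemma 3. If $A$ has $p$ rows, the examples have $R^2\le p+(1+\sqrt p)^2$. This proves the claim with sign constraints.

To remove the constraints, suppose that $A$ has $d_0$ columns. For each coordinate $j$, add a positive example whose score is $w_j+s$. Replicate examples so that the old and the new ones have equal total weight. Let
$$\Xi:=\frac1{d_0}\sum_j(1-s-w_j)_+.$$
For every real $s$, the right side of (13) is a lower bound on the mean loss of the old examples. The overall mean loss is thus at least $3/8+\Psi/8+\Xi/2$.

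The negative part of $w$ has norm at most $d_0(\Xi+|1-s|)\le d_0(\Xi+\Psi)$. If the circuit outputs $0$, then (14) gives
$$\gamma\le\|Aw_+-b\|\le3\Psi+d_0(\Xi+\Psi)\le4d_0(\Psi+\Xi).$$
Hence $\min P\ge3/8+\gamma/(32d_0)$. If the circuit outputs $1$, the point used in Lemma 3 gives $\min P\le3/8+\lambda$. It suffices to take $\lambda=\epsilon=\gamma/(128d_0)$. $\square$

### 9.7 Proof for Theorem 7.3

Use the game with $t=1$ and $h=\lceil\sqrt{\log S}\rceil$, so that $k=D(m+2)$. Let $q$ be a prime in $[6hk,12hk]$. By Lemma 1(c), a legal move at a false state leads to a true state with probability at most $1/(2k)$.

Introduce a variable $x_i(r,a)\ge0$ for every state and every time $0\le i\le k$. Minimize the sum of all variables subject to the following constraints.

1. Every true final state has $x_k(r,a)\ge1$.
2. Every question has $\sum_{a\ne1}x_0(r,a)\ge1$.
3. Every legal move $\mu$ at $(r,a)$ in step $i$ has
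$$x_{i-1}(r,a)+\sum_{r'}\pi_i(r,r')\sum_{a'\ne T_i(r,a,\mu,r')}x_i(r',a')\ge1-\frac1{2k}.$$

After rescaling the rows, this is a covering program.

If the circuit outputs $0$, the indicator of the true states is feasible. Indeed, in constraint 3 the first term is $1$ at a true state, and the second term is at least $1-1/(2k)$ at a false state. The optimum is thus at most $(k+1)Q$.

Suppose that the circuit outputs $1$, and take any feasible point. Let $\alpha_i$ and $\bar\alpha_i$ be its total mass on true and on false states at time $i$. Constraints 1 and 2 give $\alpha_k\ge Q$ and $\bar\alpha_0\ge Q$. Summing constraint 3 over the honest moves, and using that $\pi_i$ is doubly stochastic, gives
$$\alpha_{i-1}+\bar\alpha_i\ge\Big(1-\frac1{2k}\Big)Q.$$
Adding these $k+2$ inequalities shows that the optimum is at least $(k+3/2)Q$.

Accuracy $\epsilon=1/(8(k+1))$ therefore determines the output, and $1/\epsilon=O(D\log S)$. The program has length $q^{O(m+h)}=2^{\operatorname{polylog}S}$ and can be printed in space logarithmic in that length. An exponent $\theta<1$ thus gives statement (c) of Theorem 6.2, and H fails.

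For a language in $\mathsf{NC}^a$ on inputs of length $N$, we have $W=\operatorname{poly}(N)$ and $D=O(\log^aN)$. Then $\log q=O(\log\log N)$ and $m=O(\log N/\log\log N)$, so the program has polynomial length. A polynomial-size solver with exponent $\theta$ decides the language in polynomial size and depth
$$O\big(\log^2N+(\log N)^{\theta(a+1)+c_0}\big),$$
where $c_0$ does not depend on $a$. For $\theta<1$, it follows that $\mathsf{NC}^a=\mathsf{NC}^{a-1}$ for all sufficiently large $a$. $\square$
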